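# Scene-Adapted Plug-and-Play with Oracle Guarantees: r + 4 Guide Bands for an r-Parameter Patch Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scene-adapted plug-and-play methods compute a patch denoiser from a few sharp bands of a scene, the *guide*, and then freeze it. Freezing ensures convergence, and we study what it costs in accuracy. Suppose the bands are Gaussian and their patch covariances lie in an arbitrary semi-algebraic family with $r$ parameters. For uncorrelated patches, we prove that $r+4$ guide bands bring the mean squared error within a constant factor of the Bayes error of an oracle that knows the scene covariance. The constant does not depend on the image size, the observation operator, the noise level or the conditioning of the covariances. With $r+3$ bands, no frozen linear scheme achieves this in general. For Gaussian mixtures, four bands suffice and three do not. Overlapping, correlated patches need at most one more band, the oracle then being plug-and-play with the true patch covariances. We apply these results to hyperspectral sharpening.

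## 1. Introduction

Many instruments record a scene sharply in a few bands and at low resolution in many others. Teodoro, Bioucas-Dias and Figueiredo [1, 2] fuse such data in the *plug-and-play* (PnP) framework [3]. They fit a *Gaussian mixture model* (GMM) to patches of the sharp bands, freeze the weights of every patch, and use the resulting linear denoiser inside the *alternating direction method of multipliers* (ADMM). The iteration then provably converges.

Convergence says nothing about the quality of the limit. Each patch covariance is chosen from as many samples as there are guide bands, one or four in the experiments of [1]. In a large image some choices will be badly wrong, and the inversion can spread their effect everywhere. Can a fixed number of bands nevertheless replace knowledge of the scene statistics? If so, how many are needed?

Existing recovery guarantees for PnP restrict the conditioning of the operator [4, 5]. Those for fusion concern identifiability [6, 7], or the number of random measurements needed at low noise [8].

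The closest work is in statistics. Weighting least squares by independent scalar sample variances with $\nu$ degrees of freedom inflates the asymptotic variance by $(\nu-2)/(\nu-4)$ [9, 10]. Our number four has the same origin. Finite-sample bounds of Kantorovich type [11] deteriorate with the number of groups, and a single unstructured covariance is treated in [12]. Bounds for localized ensemble Kalman updates [13] and block-diagonal sketches [14] involve an effective dimension of the whole problem.

We prove three results.

1. For every semi-algebraic patch model with $r$ parameters, $r+4$ bands suffice when patches are uncorrelated. For overlapping and correlated patches, $r+5$ suffice, and $r+4$ if contrast is one of the parameters (Theorem 2).
2. For mixtures and for unstructured covariances, closed-form denoisers give explicit constants under arbitrary correlations (Theorem 3).
3. The number $r+4$ cannot be lowered, even for deblurring with a five-point kernel (Theorem 4).

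Section 2 recalls the algorithm, and Section 3 introduces the scene model and a new way of freezing the denoiser. Section 4 contains the theorems. Section 5 treats hyperspectral sharpening, and Section 6 concludes.

## 2. ADMM with a Frozen Patch Denoiser

We observe $y=Ax+s\,\varepsilon$, where $x\in\mathbb R^n$, $A$ is any matrix, $s>0$, and $\varepsilon$ is standard Gaussian. Euclidean and Frobenius norms are written $|\cdot|$.

The matrices $P_1,\dots,P_N$ extract patches of $d$ pixels, and $\sum_iP_i^TP_i=\omega I$. Thus $\omega=1$ for disjoint tiles, and $\omega=d$ for unit stride with periodic boundaries. Given positive definite matrices $C=(C_1,\dots,C_N)$ and $\sigma>0$, averaging the patch Wiener filters gives the denoiser

$$W=\frac1\omega\sum_iP_i^TC_i(C_i+\sigma^2I)^{-1}P_i .$$

PnP-ADMM iterates

$$\begin{aligned}
x^{k+1}&=\arg\min_x\ s^{-2}|Ax-y|^2+\sigma^{-2}|x-v^k-b^k|^2,\\
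v^{k+1}&=W(x^{k+1}-b^k),\qquad b^{k+1}=b^k-x^{k+1}+v^{k+1}.
\end{aligned}$$

Since $0\prec W\prec I$, the denoiser is the proximity operator of $\frac12x^T(W^{-1}-I)x$. As shown in [1], the iterates therefore converge to the minimizer of the corresponding quadratic objective, which is

$$\hat x=\Gamma A^T(A\Gamma A^T+s^2I)^{-1}y,\qquad \Gamma=\Gamma(C):=\sigma^2(W^{-1}-I)^{-1}. \tag{1}$$

For a test vector $u$, put

$$J_\Gamma(h)=(u-A^Th)^T\Gamma(u-A^Th)+s^2|h|^2,\qquad J^*_\Gamma=\min_hJ_\Gamma(h).$$

This is the mean squared error of $h^Ty$ as an estimate of $u^Tx$ when $x\sim\mathcal N(0,\Gamma)$. In (1), $u^T\hat x=h^Ty$, where $h$ minimizes $J_\Gamma$.

## 3. Scene-Adapted Priors

### 3.1. Scenes, Guides and Oracles

Scene adaptation assumes that all bands share their spatial statistics. We formalize this as follows. A *scene* is an unknown positive definite $n\times n$ matrix $\Sigma$. The target $x$ and the $L$ columns of the guide $G$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of the noise. Spectral correlation is handled in Section 5.

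From now on, $C_i=P_i\Sigma P_i^T$ are the true patch covariances. The scene is *tiled* if $\omega=1$ and distinct patches are uncorrelated. In general, we measure dependence by

$$R_{ji}=C_j^{-1/2}P_j\Sigma P_i^TC_i^{-1/2},\qquad \Delta=\max_j\sum_i\|R_{ji}\|_{\rm op}^2 .$$

Each term is at most one, so $\Delta$ is at most the largest number of patches correlated with a given patch. Square-summable long-range correlations also keep it bounded.

A *frozen scheme* is any estimator $\hat x=M(G)\,y$, where the matrix $M$ may also depend on $A$ and $s$. Its *inefficiency* on the scene is

$$\eta=\sup_{A,\,s,\,u\ne0}\ \frac{\mathbb E\,(u^T\hat x-u^Tx)^2}{J^*_\Sigma}.$$

Summing over coordinates, its total mean squared error is at most $\eta$ times the Bayes error with $\Sigma$ known. Let $\eta_0$ be the inefficiency of *oracle PnP*, which runs (1) with the true $C_i$ and the same $\sigma$. On a tiled scene $\Gamma(C)=\Sigma$, so $\eta_0=1$.

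A *rule* $\Phi$ defines a frozen scheme by running (1) with $\hat C_i=\Phi(P_iG)$. Let $\hat h$ minimize $J_{\Gamma(\hat C)}$. We say that the rule has *regret $c$* if

$$\mathbb E\,J_{\Gamma(C)}(\hat h)\le c\,J^*_{\Gamma(C)}\qquad\text{for all }A,s,u,\sigma. \tag{2}$$

### 3.2. From Posterior Weights to Hulls

A *patch model* $\mathcal C$ is a known set of positive definite $d\times d$ matrices that is semi-algebraic, that is, a finite union of sets defined by polynomial equations and inequalities. Its *format* is the number and the degrees of these polynomials. Their coefficients play no role. Let

$$r=\dim\mathcal C,\qquad r_0=\min\big\{d-1,\ \dim\{B/\operatorname{tr}B:B\in\mathcal C\}\big\}.$$

Then $r_0\le r$, and $r_0\le r-1$ if $\mathcal C$ is closed under positive scaling.

The covariances of a GMM form a model with $r=0$. Allowing an unknown contrast in each patch gives $r=1$ and $r_0=0$. Other examples are positive combinations of $r$ fixed covariances, and covariances produced by a ReLU network from an $r$-dimensional code.

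The model need only be approximately right. A scene is *$\gamma$-close* to $\mathcal C$ if each $C_i$ satisfies $B/\gamma\preceq C_i\preceq\gamma B$ for some $B\in\mathcal C$.

Write $|Y|_B=|B^{-1/2}Y|$. For a guide patch $Y\in\mathbb R^{d\times L}$ and an increasing function $\psi$, define the symmetric convex set

$$\mathcal K(Y)=\{z\in\mathbb R^d:\ |z|_B\le\psi(|Y|_B)\ \text{ for all }B\in\mathcal C\}.$$

In words, we scale each ellipsoid of the model so that it contains the guide patches, and intersect the results. The **hull rule** takes $\Phi(Y)$ to be the covariance of the uniform distribution on $\mathcal K(Y)$. We use it in two regimes:

- **(a)** $L\ge r+4$ and $\psi(t)=(1+t)^L$;
- **(b)** $L\ge r_0+5$ and $\psi(t)=t$.

Lemma 3 shows that $\Phi(P_iG)$ is almost surely positive definite, so PnP-ADMM converges.

## 4. Accuracy of the PnP-ADMM Algorithm

We use one result from real algebraic geometry, a consequence of Vitushkin's entropy bound. Here $\mathcal H^r$ denotes Hausdorff measure.

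**Theorem 1** ([15, Chapters 3 and 5]). *Let $\mathcal T$ be a semi-algebraic set of dimension at most $r$ in a Euclidean ball of radius 2. Then $\mathcal H^r(\mathcal T)\le c$. For $0<\delta\le1$, the set is covered by at most $c\,(\mathcal H^r(\mathcal T)\delta^{-r}+\delta^{1-r})$ balls of radius $\delta$ centred in it. The constant $c$ depends only on the ambient dimension and the format.*

We also use two standard facts. A semi-algebraic map does not increase dimension, and the format of an image is bounded in terms of the formats of the set and the map (Tarski–Seidenberg).

Below, $\lesssim$ hides constants that depend only on $d$, $L$, $\gamma$ and the format of $\mathcal C$.

### 4.1. Analysis of the Denoiser

The first lemma turns regret into a bound on the true error.

**Lemma 1.** *A rule with regret $c$ has $\eta\le c$ on a tiled scene, and $\eta\le4c\,\eta_0$ on any scene.*

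**Proof.** Write $\Gamma=\Gamma(C)$. Let $a\le1\le b$ be the best constants with $a\Gamma\preceq\Sigma\preceq b\Gamma$. Then $aJ_\Gamma\le J_\Sigma\le bJ_\Gamma$, so $\eta\le cb/a$. On a tiled scene $a=b=1$. In general, we show that $\eta_0\ge b/(4a)$.

Let $t_\pm$ be the extreme eigenvalues of $\Gamma^{-1}\Sigma$, with eigenvectors normalized by $u_\pm^T\Gamma u_\pm=1$. If $t_-<1<t_+$, take $u=u_+$ and $A=(u_+-u_-)^T$, and let $s\to0$. Oracle PnP uses $h\to1/2$, and its error ratio tends to $(t_++t_-)^2/(4t_+t_-)\ge b/(4a)$.

Otherwise $b/a$ equals $t_+$ or $1/t_-$. Taking $u=u_\pm$, $A=u_\pm^T$ and $s=1$ gives the ratio $(1+t_\pm)^2/(4t_\pm)$, which suffices. ∎

The next lemma absorbs the operator and the overlaps into an affine constraint.

**Lemma 2.** *Fix the scene and $A,s,u,\sigma$. There is a nonrandom affine space $\mathcal W$ of vectors $w=(w_0,\dots,w_N)$ with the following property. Put $H_i=C_i^{-1/2}\hat C_iC_i^{-1/2}$ and*

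$$\hat w=\arg\min_{w\in\mathcal W}F(w),\qquad F(w)=|w_0|^2+\sum_{i\ge1}w_i^TH_iw_i,\qquad e_i=\hat w_i^TH_i\hat w_i. \tag{3}$$

*If $c_1,c_2\ge1$ satisfy $\mathbb EH_i\preceq c_1I$ for all $i$ and*

$$\mathbb E\sum_{i\ge1}|\hat w_i|^2\le c_2\,\mathbb E\sum_{i\ge1}e_i, \tag{4}$$

*then the inequality in (2) holds with $c=c_1c_2$.*

**Proof.** Let $\Lambda=\omega^{-1}\sum_iP_i^T(C_i+\sigma^2I)^{-1}P_i$. Then $I-W=\sigma^2\Lambda$ and $\Gamma(C)=\Lambda^{-1}-\sigma^2I$.

Consider the constraint $\omega^{-1}\sum_iP_i^Tz_i=z$. Under it, the minimum of $\omega^{-1}\sum_iz_i^T(C_i+\sigma^2I)z_i$ is $z^T\Lambda^{-1}z$, attained at $z_i=(C_i+\sigma^2I)^{-1}P_i\Lambda^{-1}z$. The constraint also gives $\omega^{-1}\sum_i|z_i-P_iz|^2=\omega^{-1}\sum_i|z_i|^2-|z|^2$. Hence

$$z^T\Gamma(C)z=\min_{(z_i)}\ \frac1\omega\sum_i\big(z_i^TC_iz_i+\sigma^2|z_i-P_iz|^2\big), \tag{5}$$

and likewise for $\hat C$. This is a form of the resolvent average [16].

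Let $z=u-A^Th$. As $h$ and the constrained $z_i$ vary, let $\mathcal W$ consist of the vectors

$$w_0=\big(sh,\ \sigma\omega^{-1/2}(z_i-P_iz)_i\big),\qquad w_i=\omega^{-1/2}C_i^{1/2}z_i .$$

For fixed $h$, (5) shows that the minimum of $F$ is $J_{\Gamma(\hat C)}(h)$ and the minimum of $|w|^2$ is $J_{\Gamma(C)}(h)$. Thus $\hat w$ corresponds to $\hat h$. If $w^*$ is the shortest vector in $\mathcal W$, then

$$\mathbb EJ_{\Gamma(C)}(\hat h)\le\mathbb E|\hat w|^2\le c_2\mathbb EF(\hat w)\le c_2\mathbb EF(w^*)\le c_1c_2|w^*|^2=c_1c_2J^*_{\Gamma(C)}.\qquad∎$$

The difficulty lies in (4), because $\hat w$ concentrates on patches whose covariance has been underestimated. The following single-patch estimates, proved in Appendix A, will control this effect.

**Lemma 3.** *Fix a patch of a $\gamma$-close scene, and let $H(X)=C_i^{-1/2}\Phi(C_i^{1/2}X)C_i^{-1/2}$ for the hull rule. There is a function $\lambda:\mathbb R^{d\times L}\to(0,\infty]$ with the following properties, where expectations are over a standard Gaussian $X$.*

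*In both regimes,*

$$H(X)\succeq I/\lambda(X),\qquad \|H(X)\|_{\rm op}\lesssim(1+|X|)^{2L},\qquad \mathbb E\lambda(X)^2\lesssim1. \tag{6}$$

*In regime (b), also $\mathbb E\lambda(X)^{11/5}\lesssim1$. Moreover, for all fixed $Y$, all $R\in\mathbb R^{d\times d}$ and all $X'$ with $|X'|^2\le2dL$,*

$$\mathbb E\,\lambda\big(Y+R(X-X')\big)^2\lesssim\lambda(Y)^2. \tag{7}$$

*Finally, in regime (b), if $\lambda(Y)$ and $\lambda(Y')$ are finite, every eigenvalue $t$ of $H(Y')^{-1}H(Y)$ satisfies*

$$t+t^{-1}-2\lesssim|Y-Y'|^2\big(\lambda(Y)+\lambda(Y')\big). \tag{8}$$

### 4.2. The Oracle Bound

**Theorem 2.** *Let the scene be $\gamma$-close to a patch model $\mathcal C$. There is a constant $c$, depending only on $d$, $L$, $\gamma$ and the format of $\mathcal C$, such that:*

*(a) If the scene is tiled and $L\ge r+4$, the hull rule of regime (a) has regret $c$. Hence $\eta\le c$.*

*(b) For any such scene, if $L\ge r_0+5$, the hull rule of regime (b) has regret $c\Delta^{20}$. Hence $\eta\le4c\Delta^{20}\eta_0$.*

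**Proof.** By (6), $\mathbb EH_i\preceq c_1I$ with $c_1\lesssim1$, so it remains to prove (4). We resample one patch at a time, in the spirit of sensitivity estimates in stochastic homogenization [17].

Write $G=\Sigma^{1/2}Z$ with $Z$ standard Gaussian. The whitened guide patches are $X_i=U_i^TZ$, where $U_i=\Sigma^{1/2}P_i^TC_i^{-1/2}$ has orthonormal columns and $U_j^TU_i=R_{ji}$. Let $\lambda_i$ be the function of Lemma 3 for patch $i$, evaluated at $X_i$.

Fix $i$, draw a standard Gaussian $X_i'$ independent of $Z$, and set

$$Z'=Z+U_i(X_i'-X_i).$$

Then $Z'$ is standard Gaussian and independent of $X_i$. Primes denote quantities computed from $Z'$, so

$$X_j=X_j'+R_{ji}(X_i-X_i'). \tag{9}$$

Let $\mathbf H=\operatorname{diag}(I,H_1,\dots,H_N)$ and $\xi=\hat w-\hat w'$. Optimality gives $\xi^T\mathbf H\hat w=0=\xi^T\mathbf H'\hat w'$, and therefore $\xi^T\mathbf H\xi=\xi^T(\mathbf H'-\mathbf H)\hat w'$. By Cauchy–Schwarz,

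$$\xi^T\mathbf H\xi\le\sum_{j\ge1}\big|H_j^{-1/2}(H_j-H_j')\hat w_j'\big|^2. \tag{10}$$

*Part (a).* Only patch $i$ changes. With $\mu_i=\|H_i\|_{\rm op}$, (10) gives

$$|\hat w_i|\le\big(1+\sqrt{\lambda_i\mu_i}+\lambda_i\mu_i'\big)|\hat w_i'|.$$

By (6), there is $\kappa\lesssim1$ such that the event $\mathcal G=\{\lambda_i'+\mu_i'\le\kappa\}$ has probability at least $1/2$. On this event $|\hat w_i'|^2\le\kappa e_i'$.

The event $\mathcal G$ is independent of $\hat w$, and $(\lambda_i,\mu_i)$ is independent of $e_i'$. Hence

$$\mathbb E|\hat w_i|^2\le2\,\mathbb E\big[1_{\mathcal G}|\hat w_i|^2\big]\lesssim\mathbb E[1+\lambda_i^2+\mu_i^2]\ \mathbb Ee_i'\lesssim\mathbb Ee_i .$$

Summing over $i$ proves (4).

*Part (b).* Now every patch may change. Put

$$\mathcal E=\mathbb E\sum_ie_i,\qquad \mathcal X=\mathbb E\sum_i\lambda_ie_i .$$

Both are finite, because $e_i\le F(w^*)$ is bounded by a polynomial in $|Z|$. Since $|\hat w_i|^2\le\lambda_ie_i$, it suffices to bound $\mathcal X$ by a multiple of $\mathcal E$.

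Let $D_j$ be the maximum of $t+t^{-1}-2$ over the eigenvalues $t$ of $H_j'^{-1}H_j$. The $j$th term of (10) equals

$$\hat w_j'^T\big(H_j-2H_j'+H_j'H_j^{-1}H_j'\big)\hat w_j'\le D_je_j'.$$

Also $\hat w_i'^TH_i\hat w_i'\le(2+D_i)e_i'$. Consequently

$$e_i\le4e_i'+4\sum_jD_je_j'. \tag{11}$$

The event $\mathcal G=\{|X_i'|^2\le2dL\}$ has probability at least $1/2$. It is independent of $Z$ and determined by $Z'$. On it, (8) and (9) give

$$D_j\lesssim\|R_{ji}\|_{\rm op}^2(1+|X_i|)^2(\lambda_j+\lambda_j'),$$

while (7) and (9) give $\mathbb E[\lambda_j^2\mid Z']\lesssim\lambda_j'^2$.

For $\kappa\ge1$, let $\ell_i=\lambda_i1\{\lambda_i>\kappa\}$, a function of $X_i$ alone. Since $\ell_i\le\kappa^{-1/20}\lambda_i^{21/20}$, Hölder's inequality and Lemma 3 yield

$$\big(\mathbb E[\ell_i^2(1+|X_i|)^4]\big)^{1/2}\lesssim\kappa^{-1/20}.$$

Multiply (11) by $1_{\mathcal G}\ell_i$ and apply Cauchy–Schwarz conditionally on $Z'$. As $Z'$ has the law of $Z$, we obtain

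$$\mathbb E[\ell_ie_i]\le2\,\mathbb E[1_{\mathcal G}\ell_ie_i]\lesssim\kappa^{-1/20}\Big(\mathbb Ee_i+\sum_j\|R_{ji}\|_{\rm op}^2\,\mathbb E[\lambda_je_j]\Big).$$

Summing over $i$ gives, for some $1\le c'\lesssim1$,

$$\mathcal X\le\kappa\mathcal E+c'\kappa^{-1/20}(\mathcal E+\Delta\mathcal X).$$

The choice $\kappa=(2c'\Delta)^{20}$ yields $\mathcal X\le2(\kappa+1)\mathcal E$, which proves (4). Lemma 1 gives the bounds on $\eta$. ∎

### 4.3. Closed-Form Rules

Part (a) uses only (6), so it holds for any rule within a constant factor of the hull rule. For a GMM with covariances $B_1,\dots,B_K$, one may take

$$\Phi(Y)=\Big(\sum_k(1+|Y|_{B_k})^{-2L}B_k^{-1}\Big)^{-1}.$$

Indeed, its ellipsoid lies between $K^{-1/2}\mathcal K(Y)$ and $\mathcal K(Y)$. This is an explicit four-band rule for tiled scenes.

For two central models we can also remove $\Delta$. The tool is the following inequality, proved in Appendix B.

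**Lemma 4.** *Let $X_1,\dots,X_N$ be standard Gaussian $d\times L$ matrices that are jointly Gaussian, with arbitrary correlations. Let $L\ge d+4$ and $H_i=X_iX_i^T/L$. For every affine space $\mathcal W$, (4) holds with $c_2=(L/(L-d-3))^2$. If $d=1$, it holds with $c_2=L/(L-4)$.*

Write $S=YY^T/L$ for the sample covariance of a guide patch $Y$. For a GMM, let $v_{jk}$ maximize $v^TB_jv$ subject to $v^TB_kv=1$, and define

$$\Psi(S)=\Big(\sum_kB_k^{-1}/t_k(S)\Big)^{-1},\qquad t_k(S)=\sum_{j=1}^Kv_{jk}^TSv_{jk}.$$

**Theorem 3.** *The following hold for arbitrary overlaps and correlations.*

*(a) If $L\ge d+4$, the rule $\Phi=S$ has regret $(L/(L-d-3))^2$ on every scene.*

*(b) If $L\ge5$ and each $C_i$ is a positive multiple of some $B_k$, the rule $\Phi=\Psi(S)$ has regret $K^2L/(L-4)$, whatever the patch size.*

**Proof.** Part (a) follows from Lemmas 2 and 4, with $c_1=1$.

For (b), let $C_i=tB_l$ and $\bar C_i=\Psi(C_i)$. The choice of $v_{lk}$ gives $C_i\preceq t_k(C_i)B_k$ for every $k$. Also $t_l(C_i)=Kt$. Hence $C_i/K\preceq\bar C_i\preceq KC_i$, and (5) gives

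$$\Gamma(C)/K\preceq\Gamma(\bar C)\preceq K\,\Gamma(C). \tag{12}$$

Now insert into (5) the identity

$$z_i^T\Psi(S)z_i=\min\Big\{\sum_{j,k}(v_{jk}^TSv_{jk})\,z_{ik}^TB_kz_{ik}:\ \sum_kz_{ik}=z_i\Big\}.$$

This gives a problem of the form (3) with scalar blocks, namely the entries of the vectors $(v_{jk}^TC_iv_{jk}/\omega)^{1/2}B_k^{1/2}z_{ik}$. Their weights are $|g_{ijk}|^2/L$, where the vectors

$$g_{ijk}=G^TP_i^Tv_{jk}\big/(v_{jk}^TC_iv_{jk})^{1/2}$$

are standard and jointly Gaussian. Setting all weights to one corresponds to $\bar C$.

The proof of Lemma 2 and the scalar case of Lemma 4 therefore give $\mathbb EJ_{\Gamma(\bar C)}(\hat h)\le\frac L{L-4}J^*_{\Gamma(\bar C)}$. Passing to $\Gamma(C)$ by (12) costs a factor $K^2$. ∎

### 4.4. Fewer Bands Do Not Suffice

Take a periodic image with even side lengths, divided into $N$ rectangular tiles. Let $A$ be the blur with weight $1/2$ at the centre and $1/8$ at each of the four neighbours. Its null space is spanned by the checkerboard $z$. Normalize $z$ so that $P_iz=\pm z_0$ with $|z_0|=1$.

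Use an orthonormal basis of $\mathbb R^d$ whose first vector is $z_0$. For $\theta\in\mathbb R^k$ with $k<d$, let $B(t,\theta)$ be the covariance of

$$\big(\sqrt t\,g_1+\theta_1g_2+\dots+\theta_kg_{k+1},\ g_2,\dots,g_d\big),$$

where $g$ is standard Gaussian. Then $z_0^TB(t,\theta)^{-1}z_0=1/t$.

**Theorem 4.** *Suppose that, for this blur, a frozen scheme has total mean squared error at most $\eta$ times the Bayes error, for all image sizes, all $s$, and all tiled scenes with patch covariances in $\mathcal C$.*

*(a) If $\mathcal C=\{B(1,0),B(V,0)\}$ with $V\ge3$, and $L\le3$, then $\eta\ge V^{1/4}/6$.*

*(b) If $\mathcal C=\{B(t,\theta):t\ge1,\ \theta\in\mathbb R^{r-1}\}$ with $1\le r\le d$, and $L\le r+3$, then $\eta=\infty$.*

The format in (a) does not depend on $V$, and the model in (b) has dimension $r$. So Theorem 2(a) is sharp for every $0\le r\le d$. Taking $r=d$ shows that the threshold $d+4$ in Theorem 3(a) is sharp too.

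**Proof.** A scheme may ignore bands, so take $L=3$ and $k=0$ in (a), and $L=r+3$ and $k=r-1$ in (b). Draw the parameters of the tiles independently. Let $t$ follow a prior on $[1,V]$, and let $\theta\sim\mathcal N(0,TI_k)$ be independent of $t$.

*Reduction to one tile.* Let $\bar\Sigma=\mathbb E[\Sigma\mid G]$ and $\bar t_i=\mathbb E[t_i\mid P_iG]$. We have $(I-MA)z=z$ and $\bar\Sigma\succeq zz^T/(z^T\bar\Sigma^{-1}z)$. The error of any frozen scheme, given $G$, is therefore at least $N/(z^T\bar\Sigma^{-1}z)$.

The function $B\mapsto1/(z_0^TB^{-1}z_0)=\min\{w^TBw:w^Tz_0=1\}$ is concave, so $z^T\bar\Sigma^{-1}z\le\sum_i1/\bar t_i$. By Jensen's inequality, the average error is at least $1/\mathbb E[1/\bar t\,]$.

As $s\to0$, the Bayes error with known $\Sigma$ decreases to $N/\sum_it_i^{-1}$. The expectation of this limit tends to $1/\mathbb E[1/t]$ as $N\to\infty$. Thus $\eta\ge\mathbb E[1/t]/\mathbb E[1/\bar t\,]$.

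*Removing $\theta$.* Regress the first row of a guide patch on the next $k$ rows, which form a matrix $Y$. Given $(t,Y)$, the squared residual is $q\sim t\chi^2_{L-k}$. It is independent of the fitted coefficient $\hat\theta\sim\mathcal N(0,TI+t(YY^T)^{-1})$. The triple $(q,Y,\hat\theta)$ is sufficient for $t$.

As $T\to\infty$, the law of $(t,q,Y,\hat\theta/\sqrt T)$ converges in total variation to one in which the last two entries are independent of the first two. Moreover, $\mathbb E[1/\bar t\,]$ is the supremum of $\mathbb E[2f-tf^2]$ over statistics $f$ with values in $[0,1]$, so it is continuous in total variation. Hence

$$\frac1\eta\le\frac1{\mathbb E[1/t]}\int_0^\infty\frac{m_0(q)^2}{m_1(q)}\,dq,\qquad m_j(q)=\mathbb E[t^jf_t(q)], \tag{13}$$

where $f_t$ is the density of $t\chi^2_{L-k}$.

*Part (a).* Give $t=1$ probability $p=V^{-3/4}\le1/2$, and $t=V$ the rest. Here $f_1\le V^{3/2}f_V$ and $m_1\ge(1-p)Vf_V$. The integral in (13) is therefore at most

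$$\frac{2p^2V^{1/2}}{1-p}+\frac2V\le\frac6V .$$

Since $\mathbb E[1/t]\ge p$, we get $\eta\ge V^{1/4}/6$.

*Part (b).* Let $t$ be uniform on $[1,V]$. Put $I_j(q)=\int_{q/V}^qv^{-j}f_1(v)\,dv$, where $f_1$ is now the $\chi^2_4$ density. Then $m_j=q^jI_{j+1}/(V-1)$, and the right side of (13) equals

$$\int_0^\infty\frac{I_1^2}{I_0I_2}\cdot\frac{I_0}{q\log V}\,dq .$$

The second factor is the density of $V^U\chi^2_4$, with $U$ independent and uniform on $(0,1)$. Under this law, $q\to\infty$ and $q/V\to0$ in probability as $V\to\infty$. So $I_0\to1$ and $I_2\to\infty$, while $I_1\le1/2$.

The first factor thus tends to zero in probability, and it is at most one by Cauchy–Schwarz. The integral tends to zero, so $\eta=\infty$. ∎

## 5. Application: Hyperspectral Sharpening

Consider the observation model of [1] with noiseless multispectral data:

$$Y_h=EXA_0^T+N_h,\qquad Y_m=REX .$$

The cube to be recovered is $EX$. The matrix $A_0$ blurs and subsamples, $R$ is the spectral response, and $N_h$ is white Gaussian noise. Assume that the spatial and spectral covariance is separable, with a known spectral factor absorbed into the full-column-rank matrix $E$. The rows of $X$ are then independent $\mathcal N(0,\Sigma)$ vectors. Let $L=\operatorname{rank}(RE)$.

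After an orthogonal change of latent basis, $Y_m$ reveals exactly the first $L$ rows of $X$. These form the guide. Subtract their contribution from $Y_h$ and take a singular value decomposition of the remaining columns of $E$. This leaves problems

$$y_l=\alpha_lA_0x_l+s\,\varepsilon_l,$$

where $\alpha_l$ are the singular values and the $x_l$ are independent of each other and of the guide. The squared error in the cube is $\sum_l\alpha_l^2|\hat x_l-x_l|^2$.

Every bound on $\eta$ in Theorems 2 and 3 therefore holds for the whole cube. This is so for any blur, any subsampling factor and any number of hyperspectral bands.

For a GMM, the four bands R, G, B and near-infrared are enough on tiled scenes, and five bands are enough with overlapping patches. A panchromatic or RGB guide admits no such uniform guarantee, whichever way the weights are frozen.

If the rotated guide bands carry independent white noise of variance $\varsigma^2$, apply the theorems to $\Sigma+\varsigma^2I$. Since $J_\Sigma\le J_{\Sigma+\varsigma^2I}$, the same error bounds hold with the oracle of that scene as the benchmark.

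## 6. Conclusion

The number of guide bands needed to freeze a patch denoiser is governed by the dimension of the patch model. It does not grow with the image size, and it does not depend on the operator. On tiled scenes, the worst-case number for $r\le d$ parameters is exactly $r+4$.

The results assume Gaussian bands and a patch model known in advance. The general constants are not explicit, and the hull rule may be expensive outside the cases of Section 4.3. The upper bounds concern the rules introduced here, not the posterior weights of [1]. The lower bound covers all frozen linear schemes, but not nonlinear ones. We have not determined whether correlation really costs the extra band allowed in Theorem 2(b).

## Appendix A: Proof of Lemma 3

The hull rule commutes with invertible linear maps, and these preserve $r$, $r_0$ and the format. We may therefore assume $C_i=I$.

*From hulls to covariances.* Let $\mathcal K$ be a symmetric convex body with support function $h$ and uniform covariance $H$. Then

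$$3^{-d-2}h(w)^2\le w^THw\le h(w)^2. \tag{14}$$

For the lower bound, choose $z\in\mathcal K$ with $w^Tz=h(w)$. The subset $\frac23z+\frac13\mathcal K$ has relative volume $3^{-d}$, and the functional $w$ is at least $h(w)/3$ on it.

The model contains some $B$ with $I/\gamma\preceq B\preceq\gamma I$. So $\mathcal K(X)$ lies in the ball of radius $\sqrt\gamma\,\psi(\sqrt\gamma|X|)$, which gives the upper bound on $H$ in (6).

For $B\in\mathcal C$, let $\tau_B^2$ be its smallest eigenvalue, and let $v_B$ be the lexicographically largest corresponding unit eigenvector. Both are semi-algebraic functions of $B$. We have $|z|_B\le|z|/\tau_B$ and $|X|_B\ge|X^Tv_B|/\tau_B$. Hence $\mathcal K(X)$ contains the ball of radius

$$\varrho(X)=\inf_{B\in\mathcal C}\tau_B\,\psi\big(|X^Tv_B|/\tau_B\big).$$

Set $\lambda=3^{d+2}\varrho^{-2}$. By (14), $H\succeq I/\lambda$.

*Regime (a).* Matrices with $\tau_B>1$ contribute at least one to the infimum. The other pairs $(v_B,\tau_B)$ form a bounded semi-algebraic set $\mathcal T$ of dimension at most $r$.

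For $k\ge0$, let $\delta_k=2^{-k}$, and let $\mathcal T_k$ be the part of $\mathcal T$ with $\delta_k/2<\tau\le\delta_k$. Cover it by $N_k$ balls of radius $\delta_k$, as in Theorem 1. The sets $\mathcal T_k$ are disjoint and have uniformly bounded format, so

$$\sum_kN_k\delta_k^r\lesssim\sum_k\big(\mathcal H^r(\mathcal T_k)+\delta_k\big)\lesssim1. \tag{15}$$

Suppose $(v,\tau)\in\mathcal T_k$ lies in a ball whose centre has direction $v_0$. Then $1+|X^Tv_0|/\delta_k\le(1+|X|)(1+|X^Tv|/\tau)$, and therefore

$$\big[\tau(1+|X^Tv|/\tau)^L\big]^{-4}\le16\,\delta_k^{-4}(1+|X|)^{4L}\big(1+|X^Tv_0|/\delta_k\big)^{-4L}.$$

Integrate first over $g=X^Tv_0\in\mathbb R^L$. The Gaussian density absorbs the polynomial factor, and $\int(1+|g|/\delta_k)^{-4L}dg\lesssim\delta_k^L$. So the right side has expectation $\lesssim\delta_k^{L-4}\le\delta_k^r$. Summing over all balls and using (15) gives $\mathbb E\varrho^{-4}\lesssim1$.

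*Regime (b).* Now $\varrho(X)=\inf_{v\in\mathcal V}|X^Tv|$, where $\mathcal V=\{v_B:B\in\mathcal C\}$. Since $v_B$ is a unit vector unchanged by scaling $B$, we have $\dim\mathcal V\le r_0$.

Let $\Xi=X-X'$ with $X'$ fixed and $|X'|^2\le2dL$. Let $\mathcal S\subset\mathbb R^L\times\mathbb S^{d-1}$ be semi-algebraic, with dimension at most $r_0$ and bounded format. We claim that

$$\mathbb P\big\{\exists(a,v)\in\mathcal S:\ |a+\Xi^Tv|\le t(1+|a|)\big\}\lesssim t^{9/2}. \tag{16}$$

Assume $t\le1/2$ and put $m=t^{-1/(4L)}$. Markov's inequality gives $\mathbb P\{|\Xi|>m\}\lesssim t^5$. When $|\Xi|\le m$, any pair in (16) has $|a|\le3m$.

By Theorem 1 and rescaling, that part of $\mathcal S$ is covered by $\lesssim(m/t)^{r_0}$ balls of radius $t$. One of their centres $(a_0,v_0)$ must satisfy $|a_0+\Xi^Tv_0|\le6mt$. For a fixed centre this has probability $\lesssim(mt)^L$. The union bound gives $\lesssim m^{2L}t^5=t^{9/2}$, which proves (16).

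Taking $X'=0$ and $\mathcal S=\{0\}\times\mathcal V$ gives $\mathbb P\{\varrho(X)<t\}\lesssim t^{9/2}$. Hence $\mathbb E\lambda^{11/5}\lesssim1$.

For (7), suppose $\varrho(Y+R\Xi)<t\varrho(Y)$ with $t\le1$. Then some $v\in\mathcal V$ satisfies $|Y^Tv+\Xi^TR^Tv|<t|Y^Tv|$, and necessarily $R^Tv\ne0$. Apply (16) to

$$\mathcal S=\big\{(Y^Tv,R^Tv)/|R^Tv|:\ v\in\mathcal V,\ R^Tv\ne0\big\},$$

whose format is bounded uniformly in $Y$ and $R$. The event has probability $\lesssim t^{9/2}$. Integrating this tail bound gives (7).

For (8), put $\delta=|Y-Y'|$ and $\zeta=\delta/\varrho(Y)+\delta/\varrho(Y')$. For every $B\in\mathcal C$,

$$|Y|_B\le|Y'|_B+\delta/\tau_B\le(1+\zeta)|Y'|_B,$$

and symmetrically. So each of the two hulls lies in $1+\zeta$ times the other.

If $\zeta\le1$, comparing their volumes and second moments gives $|\log t|\le(2d+2)\zeta$. If $\zeta>1$, (14) gives $t+t^{-1}\lesssim\zeta^2$. In both cases $t+t^{-1}-2\lesssim\zeta^2$, which is (8). ∎

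## Appendix B: Proof of Lemma 4

We use Gaussian integration by parts, as in the Stein–Haff identity [18], on all blocks at once. Put $S_i=X_iX_i^T$, $\mathbf S=\operatorname{diag}(LI,S_1,\dots,S_N)$, $f_i=\hat w_i^TS_i\hat w_i=Le_i$ and $m=L-d$. Define

$$\mathcal A=\mathbb E\sum_{i\ge1}|\hat w_i|^2,\qquad \mathcal F=\mathbb E\sum_if_i,\qquad \mathcal B=\mathbb E\sum_if_i\operatorname{tr}S_i^{-1}.$$

Let $(\tilde X_i)$ be an independent copy of the whole family. A dot denotes the derivative in that direction. Integration by parts reads

$$\mathbb E\langle X_i,V\rangle=\mathbb E\langle\tilde X_i,\dot V\rangle,$$

and we use it for $V=\hat w_i\hat w_i^TX_i$ and $V=f_iS_i^{-1}X_i$.

To justify this, represent the family as a linear image of a standard Gaussian vector. Both fields are smooth off a closed set of codimension $m+1\ge5$, which almost every coordinate line misses.

Put $\tau=1+\sum_i\operatorname{tr}S_i^{-1}$. Up to polynomial factors, $f_i$ and $|\mathbf S\hat w|$ are bounded, $|\hat w|$ and $|S_i^{-1}X_i|$ are at most $\tau^{1/2}$, and the derivatives of $\hat w$, $f_i$ and $S_i^{-1}X_i$ are at most $\tau^{3/2}$. The fields and their derivatives are thus at most a polynomial times $\tau^2$. This is integrable, because each diagonal entry of $S_i^{-1}$ has the law of $1/\chi^2_{m+1}$, which has moments of all orders below $5/2$.

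Define vectors $a$ and $b$ by $a=\mathbf S^{-1/2}\dot{\mathbf S}\hat w$, $b_0=0$ and

$$b_i=\langle\tilde X_i,S_i^{-1}X_i\rangle\,S_i^{1/2}\hat w_i .$$

Differentiating the optimality condition gives $\mathbf S^{1/2}\dot{\hat w}=-\Pi a$. Here $\Pi$ is the orthogonal projector onto $\mathbf S^{1/2}(\mathcal W-\mathcal W)$.

Since $\dot S_i=\tilde X_iX_i^T+X_i\tilde X_i^T$, averaging over each $\tilde X_i$ gives

$$\mathbb E|a|^2=\mathcal B+(d+2)\mathcal A,\qquad \mathbb E\langle a,b\rangle=2\mathcal A,\qquad \mathbb E|b|^2=\mathcal B .$$

These are sums over single blocks, so the correlations do not enter. Let $\mathcal D=\mathbb E|(I-\Pi)a|^2$.

The first field gives $\mathcal F=L\mathcal A-\mathbb E|\Pi a|^2$, that is,

$$\mathcal B-\mathcal D=(m-2)\mathcal A-\mathcal F. \tag{17}$$

If $d=1$, then $\mathcal B=\mathcal A$, and so $(L-4)\mathcal A\le\mathcal F$, as claimed.

For general $d$, the divergence of $X\mapsto(XX^T)^{-1}X$ is $(m-1)\operatorname{tr}(XX^T)^{-1}$. The second field therefore gives

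$$\begin{aligned}
d\,\mathcal F&=(m-1)\mathcal B+\mathbb E\langle a,b\rangle-2\,\mathbb E\langle\Pi a,b\rangle\\
&=(m-1)\mathcal B-2\mathcal A+2\,\mathbb E\langle(I-\Pi)a,b\rangle\\
&\ge(m-2)\mathcal B-\mathcal D-2\mathcal A\ \ge\ (m-2)(\mathcal B-\mathcal D)-2\mathcal A .
\end{aligned}$$

Substituting (17) yields $((m-2)^2-2)\mathcal A\le(L-2)\mathcal F$. Finally, $(m-2)^2-2\ge(m-3)^2$ for $m\ge4$, and $\mathcal F=L\,\mathbb E\sum_ie_i$. ∎
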